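# Minimax estimation of an Ornstein-Uhlenbeck process from the stochastic graph it generates

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate Ornstein-Uhlenbeck process is sampled with step $\Delta$ up to time $T=n\Delta$, and one only records which coordinates exceed a threshold. Gobet and Matulewicz proved that the normalized number of crossings converges in $L^2$ when $n\Delta^{3/2}\to\infty$, and recovered the parameters when the drift is diagonal. We remove this mesh condition, find the exact order of the variance, and prove a joint central limit theorem for crossings and occupation times in every dimension. We then determine the minimax rate of every parameter, for an arbitrary stable drift. It is $T^{-1/2}$ for the drift and the volatilities. For the noise correlations it is the faster rate $\big(T\min\{T,\log(1/\Delta)\}\big)^{-1/2}$.

**Keywords:** stochastic graph process, binary observations, level crossings, minimax rates.

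**MSC 2020:** 62M05; 62F12; 60F05.

## 1 Introduction

### 1.1 Statement of the problem

Let $X$ be the stationary $\mathbb R^d$-valued solution of
$$dX_t=-AX_t\,dt+\Sigma\,dW_t. \tag{1.1}$$
Gobet and Matulewicz [GM17] attach to $X$ a graph whose adjacency values are indicators $\mathbb 1_{X_t\in S^{ij}}$. For inference they use $S^{ij}=\{x:x^i\ge1,\ x^j\ge1\}$, including $i=j$. Observing this graph amounts to observing
$$Y^i_t=\mathbb 1_{X^i_t\ge1},\qquad 1\le i\le d.$$

The data are $(Y_{k\Delta})_{0\le k\le n}$, where $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$. Write $(\Sigma\Sigma^*)^{ij}=\sigma_i\sigma_jR^{ij}$, with volatilities $\sigma_i>0$ and a correlation matrix $R$. We ask how accurately $A$, $\sigma$ and $R$ can be estimated.

### 1.2 Applications in systemic risk modeling

The motivation of [GM17] is interbank lending, where $X$ represents reserves and a regulator sees only threshold indicators. In the model of [CFS15], the probability of a systemic event depends on the correlation between the noises. In the setting above, the correlations turn out to be the parameters that binary data determine best.

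### 1.3 Summary of results

Theorem 3.1 of [GM17] gives the $L^2$ convergence of the normalized crossings statistic under the condition $n\Delta^{3/2}\to\infty$, with variance $O(1/(n\Delta^{3/2}))$. Theorem 2.3 there is a central limit theorem (CLT) for an occupation time when $d=1$. We prove the following, with no relation imposed between $\Delta$ and $T$.

- **Crossings and occupation times.** The variance of the normalized crossings statistic has exact order $1/(n\Delta)$, and a joint CLT holds in every dimension (Theorem 2.1). This answers the three questions left open in [GM17, Sections 2.3 and 4].
- **Drift and volatilities.** They can be estimated at rate $T^{-1/2}$ for any stable $A$ (Proposition 2.2).
- **Correlations.** A new statistic, which counts simultaneous crossings at many time scales, estimates $R$ at rate
$$r_n=\frac1{\sqrt{T\min(T,L)}},\qquad L=\log(e/\Delta) \tag{1.2}$$
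(Theorem 3.1).
- **Optimality.** None of these rates can be improved, even if all the other parameters are known (Theorem 4.1 and Corollary 4.1).

Thus a finer grid improves the rate for $R$ until $\log(1/\Delta)$ is of order $T$. Beyond that point the rate stays at $1/T$. We do not study efficient constants or the limit law of the correlation estimator.

### 1.4 Related work

When $X$ itself is sampled, the drift is estimated at rate $T^{-1/2}$ and the diffusion matrix at rate $n^{-1/2}$ [Gob02]. Diffusions that are hidden only in part of the state space are treated in [IUY09].

Inference from the sign changes of a scalar diffusion goes back to Florens-Zmirou [Flo87, Flo91], and we claim no priority for the case $d=1$ of Theorem 2.1. On a fixed horizon, normalized crossings converge to local time [Aza89], with a CLT due to Jacod [Jac98]. See [AM24] for recent extensions. Our proof of Theorem 2.1 combines this link to local time with the classical Poisson equation method [Bha82].

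In discrete time, recovering Gaussian correlations from binary series is classical [Ked80]. Cros, Amblard and Manton [CAM20] estimate a vector autoregression from nonzero thresholds, and Section 2.3 adapts their scheme to a vanishing step. Minimax results for one-bit covariance estimation from repeated samples are given in [DMR21, CC26].

The closest works are [GM17] and [CAM20]. To our knowledge the rate (1.2), the estimator attaining it and the matching lower bound are new. The lower bound rewrites a score through integration by parts, in the spirit of [Gob02]. It also uses the logarithmic hitting probabilities familiar from planar Brownian motion [Spi58].

**Organisation of the paper.** Section 2 treats occupation times and crossings, Section 3 double crossings, and Section 4 lower bounds. Technical estimates are proved in the appendices.

### 1.5 Notations and assumptions

#### 1.5.1 Notations

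We write $x^*$ for the transpose, $(e_i)$ for the canonical basis and $\langle x\rangle=(1+|x|^2)^{1/2}$. We set $\operatorname{sgn}(0)=1$. The density of $\mathcal N(0,V)$ is $\mu_V$, and $N$ is the standard normal distribution function. For a function $K$ on a Euclidean space, $\|K\|=\sup_x|K(x)|/\langle x\rangle^4$.

We always assume $\Delta\le1\le T$. In particular $1/T\le r_n\le T^{-1/2}$.

#### 1.5.2 Restatement of the model and standing assumptions

**(H)** The eigenvalues of $A$ have positive real parts, and $\Sigma\Sigma^*$ is invertible.

Identifying $R$ with its entries above the diagonal, (H) defines an open set $\Theta$ of parameters $\theta=(A,\sigma,R)$. Fix a compact $\mathcal K\subset\Theta$. All bounds are uniform over $\theta\in\mathcal K$. The positive constants $c,C,\Delta_0$ depend only on $\mathcal K$, and $c,C$ may change from line to line. The estimators do not use $\mathcal K$.

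The stationary covariance $V$ satisfies $AV+VA^*=\Sigma\Sigma^*$, and $\Gamma(t):=\operatorname{Cov}(X_t,X_0)=e^{-At}V$ for $t\geq 0$. With $D=\operatorname{diag}(\sigma)$ and $\mathbf 1=(1,\dots,1)^*$, set $Z=D^{-1}(X-\mathbf 1)$. The data are the signs of the coordinates of $Z$, and
$$dZ_t=b(Z_t)\,dt+dB_t,\qquad b(z)=-\bar A(z-\bar z).$$
Here $\bar A=D^{-1}AD$, $\bar z=-D^{-1}\mathbf 1$, and $B$ is a Brownian motion with covariance $R$. Let $\nu$ be the stationary law of $Z$, $g$ its density, and $P_t$ the semigroup. We use four facts.

*Transitions.* For $h>0$,
$$Z_{t+h}=Z_t+h\,b_h(Z_t)+\sqrt h\,\xi, \tag{1.3}$$
where $\xi\sim\mathcal N(0,Q_h)$ is independent of the past and
$$b_h=\int_0^1e^{-\bar Ahs}ds\;b,\qquad Q_h=\int_0^1e^{-\bar Ahs}Re^{-\bar A^*hs}ds.$$
These coefficients are smooth in $(\theta,h)$, and $Q_0=R$.

*Smoothing.* Given $Z_0=z$, we have $Z_\tau=\bar z+e^{-\bar A\tau}(z-\bar z)+(\tau Q_\tau)^{1/2}\zeta$ with $\zeta$ standard normal. The eigenvalues of $\tau Q_\tau$ lie between $c(\tau\wedge1)$ and $C(\tau\wedge1)$, and $|e^{-\bar A\tau}|\le Ce^{-c\tau}$. Hence the gradient in $z$ of the logarithm of the transition density has norm at most
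$$C\tau^{-1/2}e^{-c\tau}|\zeta|. \tag{1.4}$$

*Reversal.* Comparing covariances shows that the time reversal of $X$ is the stationary process with parameter $(VA^*V^{-1},\sigma,R)$. So the preceding facts also hold backward in time.

*Mixing.* The correlation between square-integrable functionals of $(X_u)_{u\le s}$ and of $(X_u)_{u\ge s+\tau}$ is at most $|V^{-1/2}e^{-A\tau}V^{1/2}|\le Ce^{-c\tau}$ in absolute value. This is derived from Gebelein's inequality in [GM17, Appendix B.3]. If each $F_k$ depends only on $X$ over $[k\Delta,k\Delta+4]$, summing covariances gives
$$\operatorname{Var}\Big(\frac1n\sum_{k<n}F_k\Big)\le\frac CT\max_k\operatorname{Var}(F_k). \tag{1.5}$$

## 2 Occupation time and crossings statistics

**Definition 2.1** ([GM17]). For a Borel set $S\subset\mathbb R^d$ and $i\le d$, let
$$\mathrm{OT}^S_n=\frac1n\sum_{k<n}\mathbb 1_{X_{k\Delta}\in S},\qquad \mathcal C^i_n=\frac1n\sum_{k<n}\mathbb 1_{Y^i_{k\Delta}\ne Y^i_{(k+1)\Delta}}.$$

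### 2.1 Preliminary tools

Fix $\Lambda\subset\{1,\dots,d\}$ of cardinality $p\in\{1,2\}$. For a window $I=[t,t+h]$ with $0<h\le1$, let $E_I$ be the event that $Y^i_t\ne Y^i_{t+h}$ for all $i\in\Lambda$. On $E_I$ put
$$u=\frac{Z_{t+h}-Z_t}{\sqrt h},\qquad \lambda^i=\frac{Z^i_t}{Z^i_t-Z^i_{t+h}}\in[0,1]\quad(i\in\Lambda).$$
A *crossing variable of order $p$* is $G_I=\mathbb 1_{E_I}\gamma(\lambda,u)$, where $\gamma$ is measurable and $|\gamma|\le2(1+|u|)$. Define
$$\bar\gamma=\int_{[0,1]^\Lambda}\int_{\mathbb R^d}\gamma(\lambda,u)\prod_{i\in\Lambda}|u^i|\;\mu_R(u)\,du\,d\lambda.$$
We call $G$ *balanced* if $\bar\gamma=0$.

**Lemma 2.1.** *Let $G$ be a crossing variable of order $p$, and let $K:\mathbb R^{2d}\to\mathbb R$ be measurable.*

*(a) We have $\mathbb EG_I^2\le Ch^{p/2}$ and $\mathbb E|G_IK(Z_t,Z_{t+h})|\le Ch^{p/2}\|K\|$.*

*(b) If $G$ is balanced and $K$ is $C^1$, then*
$$|\mathbb E[G_IK(Z_t,Z_{t+h})]|\le Ch^{(p+1)/2}(\|K\|+\|\nabla K\|).$$

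*(c) If $\gamma$ does not depend on $\theta$, then $\mathbb E_\theta G_I=h^{p/2}\Phi(\theta,\sqrt h)$ with $\Phi$ smooth on $\Theta\times[-1,1]$. Moreover $\Phi(\theta,0)=g_\Lambda\bar\gamma$, where $g_\Lambda$ is the density of $(Z_0^i)_{i\in\Lambda}$ at $0$. If $\gamma$ is even in $u$, then $\Phi$ is even in its last argument.*

**Proposition 2.1.** *Let $I,I'$ be windows of lengths $h,H\le1$ at distance $\tau>0$, in either order. Then*
$$|\operatorname{Cov}(G_I,G_{I'})|\le C(hH/\tau)^{p/2}e^{-c\tau}.$$
*If $G$ is balanced, the bound holds with the additional factor $\sqrt{h/\tau}$.*

Both results are proved in Appendix A.

**Corollary 2.1.** *If $mh\le T$, then*
$$\operatorname{Var}\Big(\sum_{k<m}G_{[kh,(k+1)h]}\Big)\le CT\times\begin{cases}h^{-1}&\text{if }p=1,\\ h^{-1/2}\log(e/h)&\text{if }p=1\text{ and }G\text{ is balanced},\\ \log(e/h)&\text{if }p=2.\end{cases}$$

*Proof.* Equal or adjacent windows have covariance at most $Ch^{p/2}$ by Lemma 2.1(a). At distance $kh$, $k\ge1$, Proposition 2.1 gives $Ch^{p/2}k^{-p/2}e^{-ckh}$, with an extra factor $k^{-1/2}$ in the balanced case. Sum over $k$ and multiply by $m\le T/h$. $\square$

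### 2.2 $L^2$ convergence and Central Limit Theorem

For measurable $f$ of at most linear growth, set $F_f=\int_0^\infty(P_tf-\nu(f))\,dt$. This is a $C^1$ function by Lemma B.1. With $f_S(z)=\mathbb 1_S(\mathbf 1+Dz)$ and $s_i(z)=\operatorname{sgn}(z^i)$, define
$$w_S=\nabla F_{f_S},\qquad w_i=-\sqrt{2/\pi}\,\big(s_ie_i+\nabla F_{s_ib^i}\big).$$

**Theorem 2.1.** *Let $\mathcal C^i_\infty=\sqrt{2/\pi}\,\sigma_i\,\mu_{V^{ii}}(1)$. Then*
$$\Big|\mathbb E\frac{\mathcal C^i_n}{\sqrt\Delta}-\mathcal C^i_\infty\Big|\le C\Delta,\qquad \operatorname{Var}\Big(\frac{\mathcal C^i_n}{\sqrt\Delta}\Big)\le\frac C{n\Delta}. \tag{2.1}$$
*Let $S_1,\dots,S_m$ be Borel sets. If $\Delta\to0$ and $T\to\infty$, the vector*
$$\sqrt T\Big(\big(\mathrm{OT}_n^{S_j}-\mathbb P(X_0\in S_j)\big)_{j\le m},\ \big(\Delta^{-1/2}(\mathcal C_n^i-\mathbb E\mathcal C_n^i)\big)_{i\le d}\Big)$$
*converges in law to a centered Gaussian vector with covariances $\nu(w_a^*Rw_{a'})$, where $a,a'\in\{S_1,\dots,S_m,1,\dots,d\}$. The covariances converge as well, and $\nu(w_i^*Rw_i)>0$ for each $i$.*

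**Remark 2.1.** By (2.1), $\mathcal C_n^i/\sqrt\Delta\to\mathcal C^i_\infty$ in $L^2$ with no mesh condition. The CLT may be centered at $\mathcal C^i_\infty$ when $n\Delta^3\to0$.

*Proof.* Take $\Lambda=\{i\}$ and $\gamma=1$. Then $\bar\gamma=\sqrt{2/\pi}$ and $g_\Lambda=\sigma_i\mu_{V^{ii}}(1)$. So (2.1) follows from Lemma 2.1(c) and Corollary 2.1.

Next let $G$ correspond to $\gamma=1-2\sqrt{2/\pi}\,(1-\lambda^i)|u^i|$, which is balanced. On $E_I$ we have $|Z^i_{t+h}|=\sqrt h(1-\lambda^i)|u^i|$. We use the discrete Tanaka identity
$$|y|-|x|-\operatorname{sgn}(x)(y-x)=2|y|\mathbb 1_{\operatorname{sgn}x\ne\operatorname{sgn}y}.$$
With $\underline t=\Delta\lfloor t/\Delta\rfloor$, it yields
$$T\frac{\mathcal C^i_n}{\sqrt\Delta}=\sqrt\Delta\sum_{k<n}G_{[k\Delta,(k+1)\Delta]}+\sqrt{\frac2\pi}\Big(|Z^i_T|-|Z^i_0|-\int_0^Ts_i(Z_{\underline t})\,dZ^i_t\Big).$$
By Corollary 2.1, the first term has variance at most $CT\sqrt\Delta L=o(T)$. The boundary terms have bounded variance.

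Replacing $s_i(Z_{\underline t})$ by $s_i(Z_t)$ makes an error of variance at most $CT\sqrt\Delta$. To see this, use the Itô isometry for the $dB$ part and (1.5) for the $dt$ part. In both cases Lemma 2.1(a) gives $\mathbb E[\mathbb 1_{E_{[0,h]}}\langle Z_h\rangle^2]\le C\sqrt\Delta$ for $h\le\Delta$.

Likewise, (1.5) gives
$$\operatorname{Var}\Big(T\,\mathrm{OT}^S_n-\int_0^Tf_S(Z_t)\,dt\Big)\le CT\sup_{h\le\Delta}\mathbb E|f_S(Z_h)-f_S(Z_0)|^2.$$
This is $o(T)$, as one sees by approximating $f_S$ in $L^2(\nu)$ by bounded continuous functions.

Now apply Lemma B.1 to $f_S$ and to $s_ib^i$. The coordinate of index $a$ in the statement equals $T^{-1/2}\int_0^Tw_a(Z_t)^*dB_t$, up to a term tending to $0$ in $L^2$. This proves convergence of the covariances. By the ergodic theorem, the brackets of these martingales, divided by $T$, converge to $\nu(w_a^*Rw_{a'})$. The CLT for continuous martingales [van00, Theorem 4.1] gives the Gaussian limit.

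Finally, $\nabla F_{s_ib^i}$ is continuous, whereas $s_i$ jumps across $\{z^i=0\}$. So $w_i$ does not vanish almost everywhere. $\square$

### 2.3 Application to parameter inference

Let $T\ge8$ and $m=\lceil1/\Delta\rceil$, so that $1\le m\Delta\le2$. For $k\in\{0\}\cup\{m,\dots,2m\}$ define
$$\hat y_k^{ij}=\frac1{n-k}\sum_{l<n-k}Y^i_{(l+k)\Delta}Y^j_{l\Delta}.$$
Let $\Psi(a,a',r)=\mathbb P(\zeta\ge a,\zeta'\ge a')$ for a standard normal pair with correlation $r$. With $a_i=(V^{ii})^{-1/2}$, the mean of $\hat y_k^{ij}$ is
$$y_k^{ij}=\Psi(a_i,a_j,r_k^{ij}),\qquad r_k^{ij}=a_ia_j\Gamma^{ij}(k\Delta).$$

As in [CAM20], we invert these relations. Set $\hat a_i=-N^{-1}(\hat y_0^{ii})$. Let $\hat r_k^{ij}$ minimize $|\Psi(\hat a_i,\hat a_j,\cdot)-\hat y_k^{ij}|$ over $[-1,1]$, and put $\hat\Gamma_k^{ij}=\hat r_k^{ij}/(\hat a_i\hat a_j)$. Then define
$$\hat\Pi=\Delta\sum_{k=m}^{2m-1}\hat\Gamma_k,\qquad \hat M=(\hat\Gamma_m-\hat\Gamma_{2m})\hat\Pi^{-1},\qquad \tilde A=-\frac1\Delta\log(\mathrm{Id}-\Delta\hat M),$$
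where the logarithm is given by its power series. Estimate $\Sigma\Sigma^*$ by $\tilde A\hat\Gamma_0+\hat\Gamma_0\tilde A^*$, and call $\tilde\theta$ the resulting parameter. If $T<8$, or if these steps do not produce a point of $\Theta$, let $\tilde\theta$ be a fixed point of $\Theta$.

**Proposition 2.2.** *For $\Delta\le\Delta_0$, we have $\mathbb E_\theta[|\tilde\theta-\theta|^2\wedge1]\le C/T$.*

*Proof.* We may assume $T\ge8$. By (1.5), $\mathbb E|\hat y_k^{ij}-y_k^{ij}|^2\le C/T$. The event $\Omega_0=\{\max_i|\hat y_0^{ii}-y_0^{ii}|\le c\}$ has probability at least $1-C/T$. On it, for $c$ small, the $\hat a_i$ are bounded away from $0$ and $|\hat a_i-a_i|\le C|\hat y_0^{ii}-y_0^{ii}|$.

The function $\Psi$ is Lipschitz in $(a,a')$. Its derivative in $r$ is the bivariate normal density at $(a,a')$, which is positive. Apart from $\hat r_0^{ii}=r_0^{ii}=1$, the true correlations lie in a compact subset of $(-1,1)$. Therefore, on $\Omega_0$,
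$$|\hat r_k^{ij}-r_k^{ij}|\le C|\Psi(a_i,a_j,\hat r_k^{ij})-y_k^{ij}|\le C\big(|\hat a-a|+|\hat y_k^{ij}-y_k^{ij}|\big).$$
So each $\hat\Gamma_k$ estimates $\Gamma(k\Delta)$ with $L^2$ error at most $CT^{-1/2}$ on $\Omega_0$. By Minkowski's inequality, the same holds for $\hat\Pi$ and $\Pi=\Delta\sum_{k=m}^{2m-1}\Gamma(k\Delta)$.

With $M=(\mathrm{Id}-e^{-A\Delta})/\Delta$, a telescoping sum gives
$$M\Pi=\Gamma(m\Delta)-\Gamma(2m\Delta)=(\mathrm{Id}-e^{-Am\Delta})e^{-Am\Delta}V.$$
By (H), the right side has a bounded inverse. Since $M$ is bounded, so is $\Pi^{-1}$.

For $\Delta\le\Delta_0$, the map $M'\mapsto-\Delta^{-1}\log(\mathrm{Id}-\Delta M')$ is $2$-Lipschitz on the unit ball around $M$ and sends $M$ to $A$. Thus $\tilde\theta$ is a $C$-Lipschitz function of $(\hat\Gamma_0,\hat\Gamma_m,\hat\Gamma_{2m},\hat\Pi)$ within distance $c$ of their targets, and equals $\theta$ at the targets. Chebyshev's inequality concludes. $\square$

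## 3 Double crossings statistic

Let $d\ge2$. After relabeling the coordinates, it is enough to estimate $\rho=R^{12}$. For $I=[t,t+h]$ put
$$J_I=(Y^1_{t+h}-Y^1_t)(Y^2_{t+h}-Y^2_t).$$
This equals $1$ if both indicators change in the same direction, $-1$ if they change in opposite directions, and $0$ otherwise.

**Definition 3.1.** Let $\ell=\min(\lfloor T\rfloor,\,1+\lfloor\log_2(1/\Delta)\rfloor)$. Let $h_1>\dots>h_\ell$ be the $\ell$ largest elements of $\{\Delta,2\Delta,4\Delta,\dots\}\cap(0,1]$. Let $\mathcal W_j$ be the set of windows $[kh_j,(k+1)h_j]\subset[0,T]$ with $k$ an integer. Define
$$\mathcal S_n=\sum_{j\le\ell}\sum_{I\in\mathcal W_j}J_I,\qquad \mathcal D_n=\sum_{j\le\ell}\sum_{I\in\mathcal W_j}|J_I|.$$

Note that $2^{-j}<h_j\le2^{1-j}$, and that $T\ell$ is comparable to $r_n^{-2}$.

Both $J_I$ and $|J_I|$ are crossing variables for $\Lambda=\{1,2\}$, with $\gamma=\operatorname{sgn}(u^1u^2)$ and $\gamma=1$ respectively. Their values of $\bar\gamma$ are $\rho$ and
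$$\varpi(\rho)=\int|u^1u^2|\,\mu_R(u)\,du=\frac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).$$
Set $\psi(\rho)=\rho/\varpi(\rho)$. Then $\psi'(\rho)=\frac2\pi\sqrt{1-\rho^2}/\varpi(\rho)^2>0$ on $(-1,1)$. In this section,
$$G_I=J_I-\psi(\rho)|J_I|.$$
This variable is balanced and bounded by $2$.

### 3.1 $L^2$ estimates

Each scale contributes an expected number of double crossings of order $T$. The next result shows that, after balancing, the total variance is only of order $T$ per scale.

**Proposition 3.1.** *We have $\operatorname{Var}(\mathcal S_n-\psi(\rho)\mathcal D_n)\le CT\ell$.*

*Proof.* Fix scales $h=h_j\le H=h_{j'}$ and a window $I'\in\mathcal W_{j'}$. For $I=[t,t+h]\in\mathcal W_j$, let $\tau$ be the distance from $I$ to the set of the two endpoints of $I'$. The grids are nested, so $\tau=kh$ for an integer $k\ge0$. Each $k$ occurs for at most four windows $I$.

*Case $k=0$.* Here $|\operatorname{Cov}(G_I,G_{I'})|\le4\mathbb E|G_I|\le Ch$.

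*Case $0<\tau\le H$.* The covariance equals $\mathbb E[G_IK(Z_t,Z_{t+h})]$, where
$$K(z,z')=\mathbb E[G_{I'}\mid Z_t=z,Z_{t+h}=z']-\mathbb EG_{I'}.$$
Clearly $|K|\le4$. We claim that $|\nabla K|\le C\tau^{-1/2}$.

If $I\subset I'$, the values of $Z$ at the two endpoints of $I'$ are conditionally independent. Their laws are a backward transition from $z$ and a forward transition from $z'$, each over a time at least $\tau$. If $I$ lies outside $I'$, then $K$ is the integral of a bounded function against a single such transition. In both cases the claim follows from (1.4). Lemma 2.1(b) now gives
$$|\operatorname{Cov}(G_I,G_{I'})|\le Ch^{3/2}\tau^{-1/2}=Chk^{-1/2}.$$

*Case $\tau>H$.* Then $I$ lies outside $I'$. Proposition 2.1 gives the bound $Ch^{3/2}H\tau^{-3/2}=CHk^{-3/2}$.

Altogether,
$$\sum_{I\in\mathcal W_j}|\operatorname{Cov}(G_I,G_{I'})|\le C\Big(h+h\sum_{1\le k\le H/h}k^{-1/2}+H\sum_{k>H/h}k^{-3/2}\Big)\le C\sqrt{hH}.$$
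There are at most $T/H$ windows $I'$. So the covariance between the sums at scales $j$ and $j'$ is at most $CT2^{-|j-j'|/2}$ in absolute value. Sum over $j,j'\le\ell$. $\square$

**Lemma 3.1.** *For each integer $1\le q\le\ell$, we have $\mathbb P(\mathcal D_n<cTq)\le Cq/T$.*

*Proof.* The function $\Phi$ associated with $|J_I|$ is continuous and positive on $\mathcal K\times[0,1]$. Hence $\mathbb E|J_I|\ge ch$. The contribution of the first $q$ scales to $\mathcal D_n$ therefore has mean at least $2cTq$, for a suitable $c$. By Corollary 2.1, its standard deviation is at most $C\sum_{j\le q}\sqrt{Tj}\le C\sqrt{Tq^3}$. The other scales contribute nonnegative terms, so Chebyshev's inequality gives the result. $\square$

**Lemma 3.2.** *The function $\beta_n(\theta)=\mathbb E_\theta[\mathcal S_n-\psi(\rho)\mathcal D_n]$ satisfies $|\nabla\beta_n|\le CT$ on a fixed compact neighborhood of $\mathcal K$.*

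*Proof.* By Lemma 2.1(c),
$$\beta_n(\theta)=\sum_{j\le\ell}\lfloor T/h_j\rfloor h_j\,\Phi_*(\theta,\sqrt{h_j}),$$
where $\Phi_*$ is smooth and $\Phi_*(\theta,0)=0$ for every $\theta$. Thus $|\nabla_\theta\Phi_*(\theta,\varepsilon)|\le C|\varepsilon|$. It remains to note that $\sum_j\sqrt{h_j}\le C$. $\square$

### 3.2 Application to parameter inference

The function $\beta_n$ is a known combination of four-dimensional Gaussian orthant probabilities. We evaluate it at the estimator of Section 2.3 and set
$$\hat\rho=\operatorname*{arg\,min}_{r\in[-1,1]}\big|\mathcal S_n-\beta_n(\tilde\theta)-\psi(r)\mathcal D_n\big|,$$
with $\hat\rho=0$ if $\mathcal D_n=0$.

**Theorem 3.1.** *For $\Delta\le\Delta_0$, $T\ge1$ and $x\ge1$,*
$$\sup_{\theta\in\mathcal K}\mathbb P_\theta\big(|\hat\rho-\rho|>x\,r_n\big)\le Cx^{-2/3}.$$

*Proof.* Since $|\hat\rho-\rho|\le2$ and $r_n\ge1/T$, we may assume $x\le2T$. Put $\Xi=\mathcal S_n-\beta_n(\tilde\theta)-\psi(\rho)\mathcal D_n$. By definition of $\hat\rho$, we have $|\psi(\hat\rho)-\psi(\rho)|\,\mathcal D_n\le2|\Xi|$. As $\psi'>0$ and $\rho$ stays in a compact subset of $(-1,1)$,
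$$|\hat\rho-\rho|\,\mathcal D_n\le C|\Xi|.$$

Let $\Omega_1=\{|\tilde\theta-\theta|\le c\}$, with $c$ so small that the segment $[\theta,\tilde\theta]$ lies in the neighborhood of Lemma 3.2. Proposition 2.2 gives $\mathbb P(\Omega_1^c)\le C/T$. Together with Proposition 3.1 and Lemma 3.2, it also gives
$$\mathbb E[\Xi^2\mathbb 1_{\Omega_1}]\le CT\ell+CT^2\,\mathbb E[|\tilde\theta-\theta|^2\mathbb 1_{\Omega_1}]\le CT\ell.$$

Apply Lemma 3.1 with $q=\lceil x^{-2/3}\ell\rceil$. We obtain
$$\mathbb P(|\hat\rho-\rho|>xr_n)\le\frac CT+\frac{Cq}T+\frac{CT\ell}{(xr_nTq)^2}\le C\Big(\frac1T+x^{-2/3}+\frac{\ell^2}{x^2q^2}\Big)\le Cx^{-2/3}.\qquad\square$$

## 4 Lower bounds

Let $\mathrm{TV}(\theta,\theta')$ be the total variation distance between the laws of the data under $\theta$ and $\theta'$.

**Theorem 4.1.** *Suppose that the segment $[\theta,\theta']$ lies in $\mathcal K$.*

*(i) If $R=R'$, then $\mathrm{TV}(\theta,\theta')\le C\sqrt T\,|\theta-\theta'|$.*

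*(ii) If $\theta$ and $\theta'$ differ only in $\rho=R^{12}$, then $\mathrm{TV}(\theta,\theta')\le C(|\rho-\rho'|/r_n)^{2/3}$.*

In case (ii) the laws of the paths of $Z$ are mutually singular, so the proof must exploit the loss of information in taking signs. We compensate a change of $\rho$ by a deformation of the sampled path that preserves all signs. At each step, the compensation is put on whichever of $Z^1,Z^2$ is farther from zero. A damping term removes it as that coordinate approaches zero.

### 4.1 Preliminary tools

Let $\mathbf p$ be the density of $(z_0,\dots,z_n)=(Z_0,Z_\Delta,\dots,Z_{n\Delta})$, and let $\mathbb E_k$ denote conditioning on $z_0,\dots,z_k$. Put $Q=Q_\Delta$ and
$$\xi_{k+1}=\frac{z_{k+1}-z_k-\Delta b_\Delta(z_k)}{\sqrt\Delta},\qquad \eta_{k+1}=Q^{-1}\xi_{k+1}.$$
The function $b_\Delta$ does not depend on $\rho$, and $\dot Q:=\partial_\rho Q=e_1e_2^*+e_2e_1^*+O(\Delta)$.

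For $i\in\{1,2\}$ let $i'=3-i$. Outside a null set, define
$$q^i_k=(z^i_k)^{-2}+\langle z_k\rangle^2,\qquad \omega^i_k=\min(1,\Delta q^i_k),\qquad \alpha^i_k=\mathbb 1_{|z^i_k|>|z^{i'}_k|}.$$
Let $\phi(x)=\min(2|x|,1)$, and let $\kappa\ge2$ be the constant fixed in Lemma 4.1. Define a vector field $v=(v^i_k)$ on $(\mathbb R^d)^{n+1}$ by $v_0=0$, $v_k^i=0$ for $i\ge3$, and
$$v^i_{k+1}=\mathbb 1_{\kappa\omega^i_k<1}\Big[(1-\kappa\omega^i_k)v^i_k+\alpha^i_k\sqrt\Delta\,\eta^{i'}_{k+1}\Big]\,\phi\big(z^i_{k+1}/z^i_k\big),\qquad i=1,2. \tag{4.1}$$

The function $v^i_k$ depends only on $z_0,\dots,z_k$. It is locally Lipschitz in $z^i_k$ and vanishes at $z^i_k=0$. For fixed $n$ and $\Delta$, both $v_k^i$ and $\partial v^i_k/\partial z^i_k$ have at most linear growth, because the indicator in (4.1) forces $|z^i_k|\ge\sqrt\Delta$. No regularity in the other variables is needed.

Define $M_k=\partial_\rho\log g(z_0)+m_1+\dots+m_k$, where
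$$m_{k+1}=\frac12\big(\eta_{k+1}^*\dot Q\eta_{k+1}-\operatorname{tr}(Q^{-1}\dot Q)\big)-\frac{\eta_{k+1}^*(v_{k+1}-e^{-\bar A\Delta}v_k)}{\sqrt\Delta}+\sum_{i=1}^2\frac{\partial v^i_{k+1}}{\partial z^i_{k+1}}. \tag{4.2}$$
Gaussian integration by parts gives $\mathbb E_km_{k+1}=0$, so $M$ is a square-integrable martingale. Differentiating the product formula for $\mathbf p$ shows that
$$M_n=\partial_\rho\log\mathbf p+v\cdot\nabla\log\mathbf p+\operatorname{div}v.$$

Let $O$ be an event determined by the data, that is, a union of orthants. Let $\chi$ be a bounded Lipschitz function of $(z_0,\dots,z_n)$ that does not depend on $\rho$. The integral of $\partial(\chi\mathbf pv^i_k)/\partial z^i_k$ over either half-line in $z^i_k$ is zero. Hence $\int_O\operatorname{div}(\chi\mathbf pv)=0$, and
$$\partial_\rho\mathbb E[\mathbb 1_O\chi]=\mathbb E[\mathbb 1_O\chi\,\partial_\rho\log\mathbf p]=\mathbb E\big[\mathbb 1_O(\chi M_n+v\cdot\nabla\chi)\big]. \tag{4.3}$$

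Set $U^i_k=(v^i_k)^2q^i_k$ and $|z|_{12}=\max(|z^1|,|z^2|)$. The next two lemmas are proved in Appendix C.

**Lemma 4.1.** *There is $\kappa\ge2$, depending only on $\mathcal K$, such that*
$$\mathbb E_kU^i_{k+1}\le(1-\omega^i_k)U^i_k+C\alpha^i_k\omega^i_k, \tag{4.4}$$
$$\mathbb E_km_{k+1}^2\le C\sum_{i=1}^2\omega^i_k(U^i_k+\alpha^i_k). \tag{4.5}$$

**Lemma 4.2.** *For $0<\delta\le1/e$, we have $\mathbb P(\min_{t\le T}|Z_t|_{12}\le2\delta)\le CT/\log(1/\delta)$.*

**Lemma 4.3.** *Let $\tau\le n$ be a stopping time, $U_k=U^1_k+U^2_k$, and*
$$\mathcal A_\tau=\mathbb E\sum_{k<\tau}\Big(\min(1,\Delta|z_k|_{12}^{-2})+\Delta\langle z_k\rangle^2\Big).$$
*Then $\mathbb EM_\tau^2\le C(1+\mathcal A_\tau)$ and $\mathbb E\max_{k\le\tau}\sqrt{U_k}\le C\sqrt{\mathcal A_\tau}$.*

*Proof.* The summand in $\mathcal A_\tau$ dominates $\sum_i\alpha^i_k\omega^i_k$. By (4.4), the variables $U_k$ are integrable and
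$$U_k+\sum_{l<k}\sum_i\omega^i_l(U^i_l-C\alpha^i_l)$$
is a supermartingale started at $0$. Stopping at $\tau$ gives $\mathbb E\sum_{k<\tau}\sum_i\omega^i_kU^i_k\le C\mathcal A_\tau$. With (4.5), this proves the first bound.

Now stop at the minimum of $\tau$ and the first time at which $U_k\ge x^2$. This gives $\mathbb P(\max_{k\le\tau}U_k\ge x^2)\le\min(1,C\mathcal A_\tau/x^2)$. Integrating over $x>0$ proves the second bound. $\square$

### 4.2 Proof of Theorem 4.1

(i) Under both parameters the data are the same function of $Z$, and the noise of $Z$ has covariance $R$. By Girsanov's theorem, the Kullback-Leibler divergence between the laws of $(Z_t)_{t\le T}$ is
$$\mathrm{KL}(\nu_\theta\,|\,\nu_{\theta'})+\frac T2\,\nu_\theta\big((b_\theta-b_{\theta'})^*R^{-1}(b_\theta-b_{\theta'})\big)\le CT|\theta-\theta'|^2.$$
Pinsker's inequality gives the claim.

(ii) Put $\epsilon=|\rho-\rho'|>0$. The pair $(z^1_k,z^2_k)$ has a bounded density, so $\mathbb E\min(1,\Delta|z_k|_{12}^{-2})\le C\Delta L$ and $\mathcal A_n\le CTL$. Use (4.3) with $\chi=1$, apply Lemma 4.3, and integrate in $\rho$. This gives
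$$\mathrm{TV}(\theta,\theta')\le C\epsilon\sqrt{TL}. \tag{4.6}$$

For a bound that does not involve $\Delta$, take $\delta\le1/e$ and
$$\chi=\min\Big\{1,\big(\delta^{-1}\min_{k\le n}|z_k|_{12}-1\big)^+\Big\},\qquad \tau=n\wedge\min\{k:|z_k|_{12}\le\delta\}.$$
Then $\chi M_n=\chi M_\tau$, and
$$\mathcal A_\tau\le T\,\mathbb E\big[|z_0|_{12}^{-2}\mathbb 1_{|z_0|_{12}>\delta}+\langle z_0\rangle^2\big]\le CT\log(1/\delta).$$

Almost everywhere on $\{\nabla\chi\ne0\}$ we have $\tau=n$, and $\nabla\chi$ has a single nonzero component. It has size $1/\delta$ and corresponds to a coordinate with $i\in\{1,2\}$ and $|z^i_k|<2\delta$. Consequently $|v\cdot\nabla\chi|\le2\max_{k\le\tau}\sqrt{U_k}$. By (4.3) and Lemma 4.3,
$$|\partial_\rho\mathbb E[\mathbb 1_O\chi]|\le C\sqrt{T\log(1/\delta)}.$$

Lemma 4.2 bounds $\mathbb E[1-\chi]$ under both parameters. Hence
$$\mathrm{TV}(\theta,\theta')\le C\epsilon\sqrt{T\log(1/\delta)}+\frac{CT}{\log(1/\delta)}.$$
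If $\epsilon T\le1$, choose $\log(1/\delta)=T(\epsilon T)^{-2/3}$. We get
$$\mathrm{TV}(\theta,\theta')\le C(\epsilon T)^{2/3}, \tag{4.7}$$
which is trivial if $\epsilon T>1$. Since $1/r_n=\min(T,\sqrt{TL})$ and $\mathrm{TV}\le1$, the bounds (4.6) and (4.7) prove (ii). $\square$

### 4.3 Application to parameter inference

**Corollary 4.1** (Minimax rates). *Assume that $\mathcal K$ has nonempty interior, and let $\vartheta$ be one coordinate of $\theta$. Put $\varepsilon_n=T^{-1/2}$ if $\vartheta$ is an entry of $A$ or $\sigma$, and $\varepsilon_n=r_n$ if it is a correlation. Then, the infimum being over all estimators,*
$$\inf_{\hat\vartheta}\ \sup_{\theta\in\mathcal K}\mathbb P_\theta\big(|\hat\vartheta-\vartheta|\ge c\,\varepsilon_n\big)\ge\frac14.$$
*Conversely, whenever $\Delta\to0$ and $T\to\infty$, the estimators of Sections 2.3 and 3.2 respectively satisfy*
$$\lim_{x\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta\in\mathcal K}\mathbb P_\theta\big(|\hat\vartheta-\vartheta|>x\,\varepsilon_n\big)=0.$$

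*Proof.* Take an interior point $\theta$, and obtain $\theta'$ by adding $2c\varepsilon_n$ to $\vartheta$ alone. For $c$ small, Theorem 4.1 gives $\mathrm{TV}(\theta,\theta')\le1/2$. The events $\{|\hat\vartheta-\vartheta|<c\varepsilon_n\}$ and $\{|\hat\vartheta-\vartheta'|<c\varepsilon_n\}$ are disjoint, so the two error probabilities sum to at least $1/2$. The upper bounds follow from Proposition 2.2 and Theorem 3.1. $\square$

## A Crossing variables in small time

### A.1 Proof of Lemma 2.1

Put $\varepsilon=\sqrt h$. By (1.3), the pair $(Z_t,u)$ has density
$$f_{\theta,\varepsilon}(z,u)=g(z)\,\mu_{Q_{\varepsilon^2}}\big(u-\varepsilon b_{\varepsilon^2}(z)\big).$$
For every $\varepsilon\in[-1,1]$ this is a nondegenerate Gaussian density, with parameters smooth in $(\theta,\varepsilon)$. So $f$ and each of its derivatives in $(\theta,\varepsilon,z,u)$ are bounded by a multiple of $e^{-c(|z|^2+|u|^2)}$, uniformly on $\mathcal K\times[-1,1]$.

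On $E_I$, substitute $z^i=-\varepsilon\lambda^iu^i$ for $i\in\Lambda$, and call $\check z$ the remaining coordinates of $z$. Then
$$h^{-p/2}\,\mathbb E[G_IK(Z_t,Z_{t+h})]=\int\gamma(\lambda,u)\prod_{i\in\Lambda}|u^i|\;K(z,z+\varepsilon u)\,f_{\theta,\varepsilon}(z,u)\,d\lambda\,d\check z\,du. \tag{A.1}$$
This formula, with $|\gamma|$ or $\gamma^2$ in place of $\gamma$, gives (a).

At $\varepsilon=0$ we have $z=(0,\check z)$, and the right side of (A.1) equals $\bar\gamma\int K(z,z)g(z)\,d\check z$. For fixed $K$, its derivative in $\varepsilon$ is bounded by $C(\|K\|+\|\nabla K\|)$. This gives (b).

For (c), define $\Phi$ as the right side of (A.1) with $K=1$, and differentiate under the integral. The substitution $(\varepsilon,u)\mapsto(-\varepsilon,-u)$ leaves $z$ and $f$ unchanged, which gives the evenness. $\square$

### A.2 Proof of Proposition 2.1

Let $I'=[\tau,\tau+H]$ and $K(z)=\mathbb E[G_{I'}\mid Z_0=z]-\mathbb EG_{I'}$. We show that
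$$\|K\|+\sqrt\tau\,\|\nabla K\|\le C(H/\tau)^{p/2}e^{-c\tau}. \tag{A.2}$$

Condition on $Z_0=z$. Represent $Z_\tau$ by the normal vector $\zeta$ of (1.4), and the increment over $I'$ by the vector $\xi$ of (1.3). Put $\tau_1=\tau\wedge1$. For an integer $j\ge1$, consider the shell $j-1\le|\zeta|+|\xi|<j$. There $|u|\le Cj\langle z\rangle$, and $E_{I'}$ forces $|Z^i_\tau|\le Cj\langle z\rangle\sqrt H$ for $i\in\Lambda$.

This confines $p$ coordinates of $(\tau Q_\tau/\tau_1)^{1/2}\zeta$ to intervals of length $Cj\langle z\rangle\sqrt{H/\tau_1}$. The matrix $\tau Q_\tau/\tau_1$ and its inverse are bounded. So the part of the shell where $E_{I'}$ occurs has Lebesgue measure at most $Cj^{2d}\langle z\rangle^p(H/\tau_1)^{p/2}$. The density of $(\zeta,\xi)$ on the shell is at most $Ce^{-cj^2}$. Summing over $j$,
$$\mathbb E\big[|G_{I'}|(1+|\zeta|)\,\big|\,Z_0=z\big]\le C\langle z\rangle^3(H/\tau_1)^{p/2}.$$

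With (1.4), this proves the gradient bound in (A.2). It also proves the bound on $K$ when $\tau\le1$. For $\tau>1$, write $K(z)=\int(K(z)-K(y))\,\nu(dy)$ and use the gradient bound.

We used only that $G_{I'}$ is a function of the endpoint values bounded by $2(1+|u|)\mathbb 1_{E_{I'}}$. By time reversal, (A.2) therefore also holds when $I'$ lies in the past.

By the Markov property, $\operatorname{Cov}(G_I,G_{I'})=\mathbb E[G_IK(Z_s)]$, where $s$ is the endpoint of $I$ nearest to $I'$. Apply Lemma 2.1(a), or Lemma 2.1(b) in the balanced case, decreasing $c$ if necessary. $\square$

## B Poisson equation for discontinuous functions

**Lemma B.1.** *If $f$ is measurable with at most linear growth, then $F_f$ is $C^1$, both $F_f$ and $\nabla F_f$ have polynomial growth, and*
$$\int_0^T(f(Z_t)-\nu(f))\,dt=F_f(Z_0)-F_f(Z_T)+\int_0^T\nabla F_f(Z_t)^*dB_t.$$

*Proof.* By (1.4), $|\nabla P_tf(z)|\le C_ft^{-1/2}e^{-ct}\langle z\rangle$. Since $\nu(P_tf)=\nu(f)$, this implies $|P_tf(z)-\nu(f)|\le C_ft^{-1/2}e^{-ct}\langle z\rangle^2$. These bounds are integrable in $t$, which proves the regularity and growth claims.

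For $s>0$, the function $P_sF_f=\int_s^\infty(P_tf-\nu(f))\,dt$ is smooth, and the generator of $Z$ maps it to $\nu(f)-P_sf$. Itô's formula gives the stated identity with $(P_sf,P_sF_f)$ in place of $(f,F_f)$. As $s\to0$, we have $P_sf\to f$, $P_sF_f\to F_f$ and $\nabla P_sF_f\to\nabla F_f$ in $L^2(\nu)$. By stationarity, each term of the identity converges in $L^2$. $\square$

## C Estimates for the lower bound

### C.1 Proof of Lemma 4.1

Fix $k$ and $i$. Write $q,\omega,\alpha,v,U$ for the quantities with indices $(k,i)$, and $q_+,v_+,U_+$ for those with indices $(k+1,i)$. Write also $z=z_k$, $z_+=z_{k+1}$, $\xi=\xi_{k+1}$ and $\eta=\eta_{k+1}$. Note that $\Delta\le\omega\le\Delta q$.

*Proof of (4.4).* If $\kappa\omega\ge1$, then $U_+=0$ and there is nothing to prove. Otherwise $\omega=\Delta q<1$. Put
$$y=\frac{z_+^i-z^i}{z^i}=\frac{\sqrt\Delta\,\xi^i}{z^i}+\frac{\Delta b^i_\Delta(z)}{z^i}.$$
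Since $\sqrt\Delta/|z^i|\le\sqrt\omega$ and $\Delta\langle z\rangle/|z^i|\le\omega$, the last term is $O(\omega)$, and
$$|y|\le C\sqrt\omega\,\langle\xi\rangle. \tag{C.1}$$

For all real $y\neq-1$,
$$\frac{\phi(1+y)^2}{(1+y)^2}=\min\big(4,(1+y)^{-2}\big)\le1-2y+Cy^2.$$
Also $\langle z_+\rangle^2\le\langle z\rangle^2+2\sqrt\Delta\,z^*\xi+C\Delta\langle z\rangle^2\langle\xi\rangle^2$. Together, these inequalities give
$$\phi(1+y)^2\,q_+/q\le1+\sqrt\omega\,a^*\xi+C\omega\langle\xi\rangle^2,$$
where the vector $a$ depends only on $z$ and satisfies $|a|\le C$. By (4.1),
$$U_+\le\big[(1-\kappa\omega)v\sqrt q+\alpha\sqrt\omega\,\eta^{i'}\big]^2\big(1+\sqrt\omega\,a^*\xi+C\omega\langle\xi\rangle^2\big).$$

The vectors $\xi$ and $\eta$ are conditionally centered Gaussian. Expanding the square gives
$$\mathbb E_kU_+\le(1-\kappa\omega)^2(1+C_0\omega)U+C_0\alpha\omega\sqrt U+C_0\alpha\omega,$$
where $C_0$ does not depend on $\kappa$. The first term is at most $(1-(\kappa-C_0)\omega)U$. The second is at most $\omega U+C_0^2\alpha\omega$. Taking $\kappa=C_0+2$ proves (4.4).

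*Proof of (4.5).* Since $\alpha^1_k+\alpha^2_k=1$, formula (4.2) can be written $m_{k+1}=m^0+m^1+m^2$, where
$$|m^0|\le C\langle\xi\rangle^2(\Delta+\sqrt\Delta\,|v_k|)$$
and, for $i=1,2$ in the abbreviated notation,
$$m^i=\alpha\big(\eta^1\eta^2-(Q^{-1})^{12}\big)-\frac{\eta^i(v_+-v)}{\sqrt\Delta}+\frac{\partial v_+}{\partial z^i_+}.$$
The term $m^0$ satisfies the required bound, because $\Delta^2\le\sum_i\alpha^i_k\omega^i_k$ and $\Delta|v_k|^2\le\sum_i\omega^i_kU^i_k$.

For $m^i$, first suppose that $\kappa\omega<1$ and $|y|<1/2$. The factor $\phi$ in (4.1) then equals $1$ locally. Hence
$$v_+-v=-\kappa\omega v+\alpha\sqrt\Delta\,\eta^{i'},\qquad \frac{\partial v_+}{\partial z^i_+}=\alpha(Q^{-1})^{12}.$$
All terms containing $\alpha$ cancel. What remains is $m^i=\kappa\omega\eta^iv/\sqrt\Delta$, so $(m^i)^2=\kappa^2\omega U(\eta^i)^2$.

The indicator of the remaining cases is at most $C\omega^2\langle\xi\rangle^4$. This is clear if $\kappa\omega\ge1$, and follows from (C.1) otherwise. Moreover $|\phi'|\le2$, and $|z^i|\ge\sqrt\Delta$ whenever $\kappa\omega<1$. So (4.1) always gives
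$$(m^i)^2\le C\langle\xi\rangle^4(\alpha+v^2/\Delta)\le C\langle\xi\rangle^4(\alpha+U/\omega).$$
The remaining cases thus contribute at most $C\omega^2(\alpha+U/\omega)\le C\omega(\alpha+U)$ to $\mathbb E_k(m^i)^2$. This proves (4.5). $\square$

### C.2 Proof of Lemma 4.2

Let $\tau$ be the first time at which $|Z_t|_{12}\le2\delta$. By stationarity, $\mathbb E\sup_{t\le T}\langle Z_t\rangle^2\le CT$. Therefore
$$\mathbb P\Big(\sup_{t\le T}\langle Z_t\rangle>\delta^{-1/2}\Big)\le CT\delta.$$

Suppose that $|z|_{12}\le2\delta$, $\langle z\rangle\le\delta^{-1/2}$ and $\delta^2\le h\le\delta$. By (1.3), given $Z_0=z$, the pair $(Z^1_h,Z^2_h)$ is Gaussian with mean $O(\sqrt h)$ and covariance comparable to $h\,\mathrm{Id}$. Hence
$$\mathbb P(|Z_h|_{12}\le2\delta\mid Z_0=z)\ge c\delta^2/h.$$
Integrate over $h\in[\delta^2,\delta]$ and use the strong Markov property:
$$c\delta^2\log(1/\delta)\;\mathbb P\big(\tau\le T,\ \langle Z_\tau\rangle\le\delta^{-1/2}\big)\le\mathbb E\int_0^{T+1}\mathbb 1_{|Z_t|_{12}\le2\delta}\,dt\le CT\delta^2.$$
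Since $\delta\le1/\log(1/\delta)$, the lemma follows. $\square$
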